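\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\En}{\mathcal{E}}
\newcommand{\hE}{\widehat{\mathcal{E}}}
\newcommand{\hS}{\widehat{S}}
\newcommand{\hR}{\widehat{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\lo}{\underline{\lambda}}
\newcommand{\up}{\overline{\lambda}}
\newcommand{\ii}{\mathrm{i}}

\title{\bf On the Signal Strength Needed for Exact Feature Screening
by Ratios of Energy Distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The screening rule MarS of Roy, Sarkar, Dutta and Ghosh sorts the sample energy
distances of $d$ covariates and cuts the list at the largest ratio of neighbours.
Its exact screening property was obtained for energies well above
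$\sqrt{\log d/n}$, under an unverified hypothesis on the ratios of the noise
statistics. We prove this hypothesis for noise variables that contain an
independent component, a class that includes iid noise and strongly correlated
Gaussian noise. We assume comparable class sizes, a moment condition that is void
for bounded kernels, $d\to\infty$, $\log d=o(n)$, and that at least half of the
covariates are noise. In this setting, if consecutive signal energies have bounded
ratios, MarS is exact if and only if the weakest energy is of larger order than
$\log d/n$. For iid noise and $d^{o(1)}$ signals we find its asymptotic error
probability over a wide range of signal strengths. It is given by Euler's infinite
product, and it is not exponentially small. A floored version of the rule reaches
the order $\log d/n$ under arbitrary dependence, again for bounded signal ratios.
For iid noise, $d^{o(1)}$ signals of equal energy and a small enough floor, it
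reaches the optimal constant.
\end{abstract}

\section{Introduction}\label{intro}

Covariates that have the same distribution in both classes can only hurt a
classifier built from marginal differences, and in ultrahigh dimensions most
covariates are of this kind. Following Fan and Lv (2008), screening methods rank
the covariates by a marginal statistic and keep the top of the list. Mai and Zou
(2013) and Cui et al.\ (2015) gave model-free statistics for this purpose.

The harder question is where to cut the list. One may use a threshold calibrated
by a tail bound. For a bounded kernel, the inequality of Gretton et al.\ (2012,
Theorem 7) and a union bound give exact recovery in this way when the energies
exceed a large multiple of $\log d/n$. Jha et al.\ (2026) gave a recent result of
this type for the Kolmogorov statistic. A popular alternative needs no
calibration: cut where the ratio of two consecutive statistics is largest. It was
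used by Lam and Yao (2012) for eigenvalues, and by Huang et al.\ (2014) and Ni and
Fang (2016) for screening. Its weak point is that the ratios among the noise
statistics are of the form $0/0$. Xia et al.\ (2015) avoid this difficulty by
adding a ridge.

Roy et al.\ (2022) applied the plain ratio rule to energy distances and called it
MarS. Their main theorem states that MarS selects exactly the relevant covariates
with probability tending to one. It needs a signal condition, A1, and a condition,
A2, that the noise ratios are not too large. They supported A2 by simulation and
left its verification open. We know of no proof of it for a growing number of
noise variables. The next example shows what is missing.

\begin{example}\label{ex1}
The two classes are $N_d(\mathbf 0,\Sigma)$ and $N_d(\boldsymbol\mu,\Sigma)$, where
$\boldsymbol\mu=(\mu,\mu,\mu,\mu,0,\ldots,0)^\top$ and $\Sigma$ is a correlation
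matrix with eigenvalues bounded away from zero. The class sizes are equal,
$d=[\exp(n^\beta)]$ with $0<\beta<1$, and the energy distance is built from
$\gamma(t)=1-e^{-t}$. Each signal has energy $2(1-e^{-\mu^2/5})/\sqrt5$.
\end{example}

Here A1 requires $|\mu|\gg(\log d/n)^{1/4}$, and A2 was not known even for
$\Sigma=I$. It follows from our results that MarS is exact in this example if and
only if $|\mu|\gg(\log d/n)^{1/2}$.

Our results hold for comparable class sizes and under a moment condition that
covers all bounded $\gamma$ and many unbounded ones.
(a) For arbitrary noise, we weaken both A1 and A2 by replacing a factor smaller
than $\sqrt{n/\log d}$ with $n/\log d$. The positivity of the largest noise
statistic, which was implicit before, becomes an explicit condition.
(b) We prove A2 and this positivity when the noise variables contain an
independent component, form at least half of the covariates, and grow in number
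with $\log d=o(n)$.
(c) In the setting of (b), we give sufficient conditions for exact screening and
necessary conditions that match them up to one constant. The constants agree for
iid noise, where for $d^{o(1)}$ signals we also find the error probability.
(d) We show that a floor on the statistics removes every condition on the
dependence of the noise. For iid noise and $d^{o(1)}$ signals of equal energy, a
small floor attains a threshold that no procedure can improve.

The main obstacle is one of scale. The largest noise ratio comes from the
statistics that lie within about $1/d$ of zero after normalization, and $1/d$ may
be as small as $e^{-o(n)}$. Berry--Esseen bounds for degenerate U-statistics
(Bentkus and G\"otze, 1999; Liu et al., 2026) have errors that are polynomial in
$n$, so they give no information at this scale. We prove instead that the energy
statistic has a Lipschitz density up to an error $e^{-cn}$.

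Section \ref{mars} recalls MarS and contains the results (a)--(c). Section
\ref{floor} treats the modified rule and the lower bound, and Section \ref{disc}
lists what remains open. The proofs are in Appendix \ref{app}.

\section{Screening by Ratios of Energy Distances}\label{mars}

We observe independent samples $\mathbf X_1,\ldots,\mathbf X_{n_1}$ from
$\mathbf F$ and $\mathbf Y_1,\ldots,\mathbf Y_{n_2}$ from $\mathbf G$ in
$\mathbb R^{d_n}$. Put $n=n_1+n_2$ and $m=n_1n_2/n$. The marginals are $F_k$ and
$G_k$, the signal set is $S_n=\{k:F_k\ne G_k\}$, and there are $s_n\ge1$ signals
and $t_n=d_n-s_n\geq1$ noise variables. Let $\gamma:[0,\infty)\to[0,\infty)$ be
continuous, with $\gamma(0)=0$ and a non-constant completely monotone derivative.
Write $\rho(x)=\gamma(x^2)$. The energy distance of the $k$-th covariate,
\[
\En_k=2E\rho(X_{1k}-Y_{1k})-E\rho(X_{1k}-X_{2k})-E\rho(Y_{1k}-Y_{2k}),
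\]
is positive exactly when $k\in S_n$. Let $\hE_k$ be its unbiased estimator, in
which each expectation is replaced by the average over all pairs of distinct
observations. With $\hE_{(1)}\le\cdots\le\hE_{(d_n)}$, MarS is defined by
\begin{equation}\label{rule}
\hR_k=\frac{\hE_{(k+1)}}{\hE_{(k)}},\qquad
\widehat t_n=\mathop{\rm arg\,max}_{1\le k<d_n}\hR_k,\qquad
\hS_n=\{k:\hE_k\ge\hE_{(\widehat t_n+1)}\}.
\end{equation}
Ties are broken arbitrarily, and a ratio with zero denominator is read as zero.
A rule has the \emph{exact screening property} (ESP) if it returns $S_n$ with
probability tending to one.

Let $N_{(1)}\le\cdots\le N_{(t_n)}$ be the ordered values of $\hE_k$,
$k\notin S_n$. Define
\[
\En_*=\min_{k\in S_n}\En_k,\quad
R_*=1\vee\max_{t_n<k<d_n}\frac{\En_{(k+1)}}{\En_{(k)}},\quad
L_n=\max_{k<t_n}\frac{N_{(k+1)}}{N_{(k)}},\quad
a_n=\frac{m\En_*}{2\log d_n},
\]
where an empty maximum is zero. Roy et al.\ (2022) take $\gamma$ bounded and
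$\log d_n=O(n^\beta)$. For some $\alpha<(1-\beta)/2$ they assume
\[
\text{A1: } R_*=o(n^\alpha\En_*),\qquad\qquad
\text{A2: } L_n=o_P(n^\alpha\En_*).
\]

\subsection{Screening under Arbitrary Noise}

We use the following assumption throughout.
\begin{enumerate}
\item[B1.] $n_1/n\to\pi_1\in(0,1)$, and there is a constant $K$ such that
$Ee^{\rho(X_{1k})/K}\le2$ and $Ee^{\rho(Y_{1k})/K}\le2$ for all $k$ and $n$.
\end{enumerate}
The moment condition is void for bounded $\gamma$. For $\gamma(t)=\log(1+t)$ it
needs only a uniformly bounded moment of some positive order, so Cauchy data are
allowed. For $\gamma(t)=\sqrt t$ it needs uniformly sub-exponential marginals, and
for any $\gamma$ it holds for uniformly sub-Gaussian ones.

\begin{theorem}\label{thm1}
Under {\rm B1} there are constants $c,C>0$ such that, for all large $n$ and all
$y\ge2R_*$,
\begin{align*}
P[S_n\not\subseteq\hS_n]&\le P[N_{(t_n)}\le0]+Cd_ne^{-cn\En_*/R_*},\\
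P[\hS_n\ne S_n]&\le P[N_{(t_n)}\le0]+P[L_n>y]+Cd_ne^{-cn\En_*/y}.
\end{align*}
In particular, MarS has ESP if $P[N_{(t_n)}>0]\to1$, $R_*=o(a_n)$ and
$L_n=o_P(a_n)$.
\end{theorem}

Since $n^\alpha\En_*=o(a_n)$, the last two conditions are weaker than A1 and A2.

\begin{remark}
Roy et al.\ (2022) treat $\hE_k$ as positive. A noise statistic has mean zero,
however, and is negative with positive probability. The term $P[N_{(t_n)}\le0]$
cannot be dropped. Indeed, if $N_{(t_n)}<0$ and there are at least two signals,
with distinct positive statistics, then $\hR_{t_n}<0<\hR_{t_n+1}$ and MarS fails.
This has non-vanishing probability when, for instance, all the noise variables are
copies of one variable. Some condition on the noise is therefore needed.
\end{remark}

\subsection{The Largest Noise Ratio}

We now replace A2 by conditions on the distribution of the data.
\begin{enumerate}
\item[B2.] $t_n\to\infty$, $s_n\le t_n$ and $\log d_n=o(n)$.
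\item[B3.] The noise marginals form a tight family. There are a fixed absolutely
continuous law $Q$, whose support contains their supports, and a constant
$\kappa\in(0,1]$ with the following property. In each class, the noise
coordinates of an observation can be represented as
\[
\eta_k\xi_k+(1-\eta_k)W_k,\qquad k\notin S_n,
\]
where $\eta_k\in\{0,1\}$, $P[\eta_k=1]\ge\kappa$, and the $\xi_k$ are iid with law
$Q$ and independent of $(\eta_k,W_k)_{k\notin S_n}$.
\end{enumerate}
The joint law of the pairs $(\eta_k,W_k)$ is arbitrary and may differ between the
classes. The dependence between signals and noise is also arbitrary. We refer to
the case $\kappa=1$ as \emph{iid noise}.

\begin{remark}\label{examples}
B3 holds if the noise has the form $W'_k+\varepsilon_k$, where the $W'_k$ are
tight and arbitrarily dependent, and the $\varepsilon_k$ are independent of them
and iid with a fixed continuous positive density $f$. To see this, choose $A$ with
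$P[|W'_k|\le A]\ge1/2$, and put $f_A(x)=\inf_{|w|\le A}f(x-w)>0$. When
$|W_k'|\le A$, the conditional density of the $k$-th variable dominates $f_A$.
Splitting off this component gives B3 with $Q\propto f_A$ and
$\kappa=\frac12\int f_A$. In particular, B3 holds for Gaussian noise with bounded
means and variances whose covariance eigenvalues are bounded away from zero.
\end{remark}

For a law $F$ and independent $\xi,\xi'\sim F$, put
\[
\lambda(F)=\sup\{-E[h(\xi)h(\xi')\rho(\xi-\xi')]:\ Eh(\xi)=0,\ Eh(\xi)^2=1\}.
\]
This is the largest weight in the weighted chi-square limit of $m\hE_k$ when
$F_k=G_k=F$. Let $\lo=\kappa\lambda(Q)$ and
$\up=\sup_n\max_{k\notin S_n}\lambda(F_k)$. Then $0<\lo\le\up<\infty$. For iid
noise both equal $\lambda:=\lambda(Q)$. Finally, let
\[
\Psi(x)=\prod_{j=1}^\infty(1-x^{-j}),\qquad x>1.
\]

\begin{theorem}\label{thm2}
Suppose that {\rm B1--B3} hold.
\begin{enumerate}[(a)]
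\item $P[N_{(t_n)}>0]\to1$ and $L_n=O_P(1)$. More precisely,
$\limsup P[L_n\le x]\le\Psi(x)$ for all $x>1$, and $P[L_n\le x]\to\Psi(x)$ for
all $x>\up/\lo$.
\item For iid noise, if $x_n\to\infty$ and $\log x_n=o(\log d_n)$, then
$x_nP[L_n>x_n]\to1$.
\end{enumerate}
\end{theorem}

Thus, under B1--B3, assumption A2 follows from A1. For iid noise the limit law of
$L_n$ depends neither on $\gamma$ nor on $Q$. The function $\Psi$ itself is the
classical limit law of the largest ratio of adjacent uniform order statistics. It
comes from the representation of R\'enyi (1953); see Balakrishnan and Stepanov
(2008) and Adler (2017) for related results on samples from a fixed law.

\subsection{Exact Screening Property of MarS}

We can now state the main result. For iid noise, write
$r_n=a_n/\lambda=m\En_*/(2\lambda\log d_n)$.

\begin{theorem}\label{thm3}
Suppose that {\rm B1--B3} hold.
\begin{enumerate}[(a)]
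\item MarS has ESP if $a_n\to\infty$ and $\liminf a_n/R_*>\up$. Conversely, if
MarS has ESP, then $a_n\to\infty$ and $\liminf a_n/R_*\ge\lo$. In particular, when
$R_*$ is bounded,
\[
P[\hS_n=S_n]\to1\quad\Longleftrightarrow\quad n\En_*/\log d_n\to\infty.
\]
\item Suppose that the noise is iid, $\log s_n=o(\log d_n)$,
$\log r_n=o(\log d_n)$ and $\limsup R_*/r_n<1$. Then
\[
P[\hS_n\ne S_n]=(1+o(1))\Big\{1-\prod_{j=1}^\infty(1-r_n^{-j})\Big\}.
\]
If also $r_n\to\infty$, this equals $(1+o(1))\,2\lambda\log d_n/(m\En_*)$.
\end{enumerate}
\end{theorem}

Under B1 the energies are bounded, so $r_n=O(n)$. The upper restriction on $r_n$
in (b) is therefore void when $d_n$ grows faster than every power of $n$.

\begin{remark}
Theorem 2 of Roy et al.\ (2022) also asserts that the error probability is
$O(\exp\{-b_2(n^{1-2\alpha}-n^\beta)\})$. This rate does not hold for the rule
\eqref{rule}. In Example \ref{ex1} with $\Sigma=I$ and $\mu=1$, both A1 and A2 are
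satisfied, and Theorem \ref{thm3}(b) shows that the error probability has exact
order $n^{\beta-1}$. Their argument lets a tolerance $\epsilon$ tend to zero,
although the sample size from which A2 applies depends on $\epsilon$. The
conclusion that the error tends to zero survives, by Theorem \ref{thm1}, when the
largest noise statistic is positive with probability tending to one.
\end{remark}

\section{Screening with a Floor}\label{floor}

The factor $\Psi(r_n)$ comes from noise statistics that fall very close to zero.
This suggests keeping the statistics away from zero, in the spirit of the ridge of
Xia et al.\ (2015). For $b>0$, let $\hS_n^{\,b}$ be given by \eqref{rule} with
$\hE_k$ replaced by $\max\{\hE_k,\,b\log d_n/m\}$.

We also consider a version with no constant to choose. Let $\hS_n^{V}$ be given by
\eqref{rule} with $\hE_k$ replaced by the energy distance between the two
empirical distributions, which is non-negative, and with the search restricted to
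$k\ge[d_n/2]$. This restriction is the one in Algorithm 1 of Roy et al.\ (2022).

\begin{theorem}\label{thm4}
\begin{enumerate}[(a)]
\item Under {\rm B1} alone, for all large $n$ such that $a_n\ge2bR_*$,
\[
P[\hS_n^{\,b}\ne S_n]\le C\,d_n^{\,1-c\min\{\sqrt{ba_n},\ a_n/R_*\}}.
\]
Hence $\hS_n^{\,b}$ has ESP whenever $R_*=o(a_n)$.
\item Suppose that {\rm B1--B3} hold with iid noise, $\log s_n=o(\log d_n)$ and
$0<b\le2\lambda$. For each of $\hS_n^{\,b}$ and $\hS_n^V$, the probability of
returning $S_n$ tends to one if $\liminf r_n/R_*>1$, and to zero if
$\limsup r_n/R_*<1$.
\end{enumerate}
\end{theorem}

For signals of equal energy, the threshold in (b) is $m\En_*=2\lambda\log d_n$.
The next result, proved by the usual many-hypotheses argument, shows that this
constant is optimal for every noise law and every $\gamma$.

\begin{theorem}\label{thm5}
Let $Q$ be absolutely continuous and satisfy the moment condition of {\rm B1}.
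Suppose that $n_1/n\to\pi_1\in(0,1)$, $d_n\to\infty$ and $\log d_n=o(n)$, and fix
$0<r<1$. For large $n$ there are laws $F',G'\le2Q$ with energy distance
$2r\lambda(Q)\log d_n/m$ and the following property. Let $P_k$ be the model with
independent coordinates in which $(F_k,G_k)=(F',G')$ and all other marginals are
$Q$. Then every estimator $\widetilde S_n$ satisfies
$\min_kP_k[\widetilde S_n=\{k\}]\to0$.
\end{theorem}

\section{Discussion}\label{disc}

Under B1--B3, the hypothesis on the noise ratios is no longer needed, and MarS
works with energies of the square of the order required before. The bound on the
signal ratios $R_*$ can be relaxed in the same way, but Theorem \ref{thm3} shows
that it cannot be removed for this rule.

Several questions remain. For dependent noise, the constants $\lo$ and $\up$ in
Theorem \ref{thm3}(a) may differ. We have not analysed the non-negative statistic
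with an unrestricted search, which would need small-ball estimates. We have also
not treated the screening of pairs. Our sharp statements are asymptotic, and we
have not studied their accuracy in small samples.

\begin{thebibliography}{99}\small
\bibitem{} Adler, A. (2017). Strong laws for the largest ratio of adjacent order
statistics. \emph{Bull. Inst. Math. Acad. Sin. (N.S.)} 12, 315--323.
\bibitem{} Balakrishnan, N. and Stepanov, A. (2008). Asymptotic properties of the
ratio of order statistics. \emph{Statist. Probab. Lett.} 78, 301--310.
\bibitem{} Bally, V. and Caramellino, L. (2019). Total variation distance between
stochastic polynomials and invariance principles. \emph{Ann. Probab.} 47,
3762--3811.
\bibitem{} Bentkus, V. and G\"otze, F. (1999). Optimal bounds in non-Gaussian
limit theorems for U-statistics. \emph{Ann. Probab.} 27, 454--521.
\bibitem{} Cui, H., Li, R. and Zhong, W. (2015). Model-free feature screening for
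ultrahigh dimensional discriminant analysis. \emph{J. Amer. Statist. Assoc.} 110,
630--641.
\bibitem{} Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh
dimensional feature space. \emph{J. R. Stat. Soc. B} 70, 849--911.
\bibitem{} G\"otze, F. (1979). Asymptotic expansions for bivariate von Mises
functionals. \emph{Z. Wahrsch. Verw. Gebiete} 50, 333--355.
\bibitem{} Gretton, A., Borgwardt, K., Rasch, M., Sch\"olkopf, B. and Smola, A.
(2012). A kernel two-sample test. \emph{J. Mach. Learn. Res.} 13, 723--773.
\bibitem{} H\"ormander, L. (1973). Oscillatory integrals and multipliers on
$FL^p$. \emph{Ark. Mat.} 11, 1--11.
\bibitem{} Huang, D., Li, R. and Wang, H. (2014). Feature screening for ultrahigh
dimensional categorical data with applications. \emph{J. Bus. Econom. Statist.}
32, 237--244.
\bibitem{} Jha, S., Muralimohan, R., Athauda Arachchi, P. and Bhattacharjee, A.
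(2026). Cluster-based dimensionality reduction by nonparametric distributional
screening. arXiv:2609.06854.
\bibitem{} Lam, C. and Yao, Q. (2012). Factor modeling for high-dimensional time
series: inference for the number of factors. \emph{Ann. Statist.} 40, 694--726.
\bibitem{} Liu, C., Liu, S.-H., Shao, Q.-M., Shi, H. and Xu, J.-Y. (2026).
Berry--Esseen bounds for degenerate U-statistics. arXiv:2612.30656.
\bibitem{} Mai, Q. and Zou, H. (2013). The Kolmogorov filter for variable
screening in high-dimensional binary classification. \emph{Biometrika} 100,
229--234.
\bibitem{} Ni, L. and Fang, F. (2016). Entropy-based model-free feature screening
for ultrahigh-dimensional multiclass classification. \emph{J. Nonparametr. Stat.}
28, 515--530.
\bibitem{} Pinelis, I. and Sakhanenko, A. (1986). Remarks on inequalities for
large deviation probabilities. \emph{Theory Probab. Appl.} 30, 143--148.
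\bibitem{} R\'enyi, A. (1953). On the theory of order statistics. \emph{Acta Math.
Acad. Sci. Hungar.} 4, 191--231.
\bibitem{} Roy, S., Sarkar, S., Dutta, S. and Ghosh, A. K. (2022). On exact
feature screening in ultrahigh-dimensional binary classification.
arXiv:2205.03831.
\bibitem{} Schoenberg, I. J. (1938). Metric spaces and completely monotone
functions. \emph{Ann. of Math.} 39, 811--841.
\bibitem{} Stein, E. M. (1993). \emph{Harmonic Analysis}. Princeton University
Press.
\bibitem{} Xia, Q., Xu, W. and Zhu, L. (2015). Consistently determining the number
of factors in multivariate volatility modelling. \emph{Statist. Sinica} 25,
1025--1044.
\end{thebibliography}

\appendix
\section{Proofs and Technical Details}\label{app}

We drop the subscript $n$ from $d,s,t,S$ and $\hS$, and take $n$ large. Positive
constants $c,C$ may change from line to line. They may depend on the objects in
the assumptions and on parameters fixed in advance, but not on $n$ or $k$. Under
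B2 we have $\log t\sim\log d$, and $t^Ae^{-cn}\to0$ for every fixed $A$.

\subsection{Concentration and Proof of Theorem \ref{thm1}}

By the representation of Bernstein functions,
\begin{equation}\label{bern}
\rho(x)=c_1x^2+\rho_0(x),\qquad\rho_0(x)=\int_{(0,\infty)}(1-e^{-ux^2})\,\nu(du),
\end{equation}
where $c_1\ge0$, $\nu\ne0$ and $\int\min(1,u)\nu(du)<\infty$. By Schoenberg
(1938), there is a continuous map $\phi$ from $\mathbb R$ into a separable Hilbert
space with $\phi(0)=0$ and $\|\phi(x)-\phi(y)\|^2=2\rho(x-y)$. Then $\lambda(F)$
is the largest eigenvalue of the covariance operator $\Sigma_F$ of $\phi(\xi)$,
$\xi\sim F$. Put
\[
T_k=m\hE_k,\qquad
Z_k=\sqrt m\Big\{\frac1{n_1}\sum_i\phi(X_{ik})-\frac1{n_2}\sum_j\phi(Y_{jk})\Big\}.
\]
Expanding the squares gives
\begin{equation}\label{TZD}
T_k=\|Z_k\|^2-D_k,\qquad\|EZ_k\|^2=m\En_k,\qquad
D_k=\frac{n_2\widehat\tau_{1k}+n_1\widehat\tau_{2k}}n\ge0,
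\end{equation}
where $\widehat\tau_{1k}$ and $\widehat\tau_{2k}$ are the two within-sample
averages in $\hE_k$. The statistic used by $\hS^V$ is $\|Z_k\|^2/m$. By B1,
$\En_k\le C$.

\begin{lemma}\label{conc}
Suppose that {\rm B1} holds.
\begin{enumerate}[(a)]
\item $P[\|Z_k-EZ_k\|^2\ge x]\le2e^{-c\min(x,n)}$ for $x\geq0$, and
$P[D_k>4K]\le2e^{-cn}$.
\item For $k\in S$ and $0<\epsilon<1$,
$P[|\hE_k/\En_k-1|>\epsilon]\le Ce^{-c\epsilon^2n\En_*}$. The same holds for
$\|Z_k\|^2/m$ in place of $\hE_k$.
\item Under {\rm B3}, the $Z_k$ with $k\notin S$ form a tight family. If
$x\to\infty$ and $x=o(n)$, then uniformly in $k\notin S$,
\[
P[\|Z_k\|^2>x]\le\exp\{-(1-o(1))x/(2\up)\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We use the inequality of Pinelis and Sakhanenko (1986). If $U_i$ are independent
centered vectors in a separable Hilbert space with
$\sum_iE\|U_i\|^j\le j!B^2H^{j-2}/2$ for all $j\ge2$, then
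\begin{equation}\label{PS}
P\Big[\big\|\textstyle\sum_iU_i\big\|\ge y\Big]\le2\exp\{-y^2/(2B^2+2Hy)\}.
\end{equation}

(a) By B1, $\|\phi(X_{1k})\|$ and $\|\phi(Y_{1k})\|$ are uniformly sub-Gaussian.
So \eqref{PS} applies to $Z_k-EZ_k$ with $B=C$ and $H=C/\sqrt n$. Next,
$\widehat\tau_{1k}\le2n_1^{-1}\sum_i\|\phi(X_{ik})\|^2$, which exceeds $4K$ with
probability at most $(2/e)^{n_1}$. The second sample is treated in the same way.

(b) The claim is trivial if $\epsilon m\En_*<8K$. Otherwise, by \eqref{TZD}, the
relative error is at most $\epsilon$ as soon as
$\|Z_k-EZ_k\|\le\epsilon\sqrt{m\En_*}/6$ and $D_k\le4K$. Now apply (a) and
$\En_*\le C$.

(c) The vectors $\phi(X_{1k})$, $k\notin S$, are tight and have bounded fourth
moments. Hence, for each $\delta>0$, there is an orthogonal projection $\Pi$ of
finite rank with $E\|(I-\Pi)\phi(X_{1k})\|^2\le\delta$ for all of them. It follows
that $E\|(I-\Pi)Z_k\|^2\le\delta$. Together with $E\|Z_k\|^2\le C$, this gives
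tightness.

By the Cauchy--Schwarz inequality, \eqref{PS} applies to $(I-\Pi)Z_k$ with
$B^2=C\sqrt\delta$ and $H=C/\sqrt n$. Given $\epsilon\in(0,1)$, we can therefore
choose $\delta$ so that $P[\|(I-\Pi)Z_k\|>\epsilon\sqrt x]\le2e^{-x/\up}$. Take a
finite set of unit vectors $e$ such that
$(1-\epsilon)\|\Pi z\|\le\max_e\langle e,z\rangle$ for all $z$. For
$0<h\le c\sqrt n$, Taylor's formula gives
$\log Ee^{h\langle e,Z_k\rangle}\le h^2\up/2+Ch^3/\sqrt n$. Thus
\[
P[\langle e,Z_k\rangle>(1-\epsilon)^2\sqrt x]
\le\exp\{-(1-o(1))(1-\epsilon)^4x/(2\up)\}.
\]
Add these bounds and let $\epsilon\downarrow0$.
\end{proof}

Put $M=\max_{k\notin S}T_k$ and $T_*=\min_{k\in S}T_k$. Let $\hR_*$ be defined
like $R_*$, from the ordered statistics of the signals. When $M>0$,
\begin{equation}\label{key}
T_*/M>\max(L_n,\hR_*)\ \Longrightarrow\ \hS=S\ \Longrightarrow\
T_*/M\ge\max(L_n,\hR_*).
\end{equation}
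The first implication is immediate from \eqref{rule}. For the second, $\hS=S$
forces $T_*>M$ and $\hE_{(\widehat t+1)}=\hE_{(t+1)}$. If $\widehat t>t$, then
$\hR_{\widehat t}=1<\hR_t$, which is impossible. So $\widehat t=t$.

We also note that if all signals have relative error at most $\epsilon$, then so
do their ordered values. In that case $\hR_*/R_*$ lies between
$(1-\epsilon)/(1+\epsilon)$ and its reciprocal.

\begin{proof}[Proof of Theorem \ref{thm1}]
By Lemma \ref{conc}, outside an event of probability at most $Cde^{-cn\En_*/y}$,
all signals have relative error at most $1/3$ and $M\le m\En_*/(2y)$. If also
$M>0$, then $T_*/M\ge4y/3>2R_*\ge\hR_*$. Hence $\widehat t\le t$ and
$S\subseteq\hS$. Taking $y=2R_*$ gives the first bound. If moreover $L_n\le y$,
then $\hS=S$ by \eqref{key}, which gives the second bound. For the last statement,
take $y=\epsilon_na_n$ with $\epsilon_n\to0$ slowly enough.
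\end{proof}

\subsection{Smoothness of the Energy Statistic at Exponentially Small Scales}

The next lemma is the main technical step. It starts from the symmetrization
argument of G\"otze (1979).

\begin{lemma}\label{smooth}
Let $Q$ be absolutely continuous, and let $\theta_0n\le l_1,l_2\le n$ with
$\theta_0>0$. Let $\xi_1,\ldots,\xi_{l_1}$, $\zeta_1,\ldots,\zeta_{l_2}$ be iid
with law $Q$. For arbitrary measurable real functions $A$ and $B$, put
\[
T=A(\xi_1,\ldots,\xi_{l_1})+B(\zeta_1,\ldots,\zeta_{l_2})
+\frac2n\sum_{i,j}\rho(\xi_i-\zeta_j).
\]
There is a probability density $p$ with $\|p\|_\infty+\|p'\|_\infty\le C$ such that
\[
\Big|P[T\in I]-\int_Ip\Big|\le Ce^{-cn}\quad\text{for every interval }I.
\]
The constants depend only on $\gamma$, $Q$ and $\theta_0$.
\end{lemma}

\begin{proof}
Let $f(u)=Ee^{\ii uT}$, $v=2u/n$ and $J=36$. Steps 1--4 show that
\begin{equation}\label{cf}
|f(u)|\le C(1+|u|)^{-3}+Ce^{-c_0n}\qquad\text{for all }u,
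\end{equation}
with some $c_0>0$.

\emph{Step 1: two nonsingular matrices.} Consider the $J\times J$ matrices
\[
\mathsf M_1=[\rho'(x_i-y_j)-\rho'(x_i'-y_j)],\qquad
\mathsf M_2=[\rho''(x_i-y_j)].
\]
By \eqref{bern}, $\rho$ is real analytic off zero. Dominated convergence shows
that $\rho_0''(x)\to0$ as $|x|\to\infty$. We distinguish two cases.

In Case I, $\rho_0''$ does not vanish identically on $(0,\infty)$. Choose $z>0$
with $\rho_0''(z)\notin\{0,-2c_1J\}$, and take $y_j=j\ell$ and $x_i=i\ell+z$. As
$\ell\to\infty$, $\mathsf M_2$ tends to the nonsingular matrix
$\rho_0''(z)I+2c_1\mathbf 1\mathbf 1^\top$. So $\mathsf M_2$ is nonsingular for
large $\ell$. Then $\mathsf M_1$ is nonsingular for $x_i'=x_i-h$ and small $h>0$.

In Case II, $\rho(x)=c_1x^2+c_2|x|$ with $c_2>0$. Take distinct $y_j$, and
$x_i=y_i+h$, $x_i'=y_i-h$. Then $\mathsf M_1=2c_2I+O(h)$ is nonsingular for small
$h>0$.

Each determinant is analytic on the convex open set where its arguments have a
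given strict order. If it is nonzero at one point of this set, it is nonzero
Lebesgue almost everywhere on it. The set has positive mass under the product of
copies of $Q$. Hence $\mathsf M_1$ in both cases, and $\mathsf M_2$ in Case I, is
nonsingular at some configuration of distinct points of the support of $Q$.

\emph{Step 2: the range $1\le|u|\le n^3$.} Let $(\zeta_j')$ be an independent copy
of $(\zeta_j)$, and put
\[
g(x)=\sum_{j\le l_2}\{\rho(x-\zeta_j)-\rho(x-\zeta_j')\},\qquad
\psi=\int e^{\ii vg}\,dQ.
\]
The Cauchy--Schwarz inequality with respect to $(\xi_i)$ removes $A$ and gives
\begin{equation}\label{sym}
|f(u)|^2\le E|\psi|^{l_1}\le E\exp\{-l_1(1-|\psi|^2)/2\}.
\end{equation}
Let $I_i,I_i',I_j''$ be small disjoint compact intervals centered at the points
$x_i,x_i',y_j$ found for $\mathsf M_1$. They have positive $Q$-mass. We have
$1-|\psi|^2=\iint[1-\cos v\{g(x)-g(x')\}]\,Q(dx)Q(dx')$. Restrict this integral to
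the sets $I_i\times I_i'$ and apply Jensen's inequality. This gives
\begin{equation}\label{jensen}
|f(u)|^2\le\sup_{x_i\in I_i,\ x_i'\in I_i'}
E\prod_{i=1}^J\exp\big(-cn[1-\cos v\{g(x_i)-g(x_i')\}]\big).
\end{equation}
Fix such $x_i,x_i'$. For $w\in\mathbb R^J$, let
\[
h_w(y)=\sum_{i=1}^Jw_i\{\rho(x_i-y)-\rho(x_i'-y)\},\qquad
\chi(w)=\int e^{\ii h_w}\,dQ.
\]
We claim that
\begin{equation}\label{cramer}
|\chi(w)|\le1-c\min(1,|w|^2).
\end{equation}
Since $\mathsf M_1$ is nonsingular and the intervals are small, for each $w\ne0$
there is a $j$ such that $c|w|\le|h_w'|\le C|w|$ on $I_j''$. Let
$\sigma=\arg\chi(w)$. The set of $y\in I_j''$ at which $h_w(y)-\sigma$ is within
$\delta\min(1,|w|)$ of $2\pi\mathbb Z$ has Lebesgue measure at most
$C(1+|w|)\delta\min(1,|w|)/|w|\le C\delta$. By absolute continuity, its $Q$-mass
is at most $Q(I_j'')/2$ for a small fixed $\delta$. Since
$1-|\chi(w)|=\int\{1-\cos(h_w-\sigma)\}\,dQ$, the claim follows.

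Now $e^{-cn(1-\cos z)}=\sum_{k\in\mathbb Z}q_ke^{\ii kz}$, where $(q_k)$ is the law
of the difference of two independent Poisson variables with mean $cn/2$. In
particular, $0\le q_k\le Cn^{-1/2}$ and $\sum q_k=1$. By \eqref{cramer}, the
expectation in \eqref{jensen} is
\begin{align*}
\sum_{k\in\mathbb Z^J}q_{k_1}\cdots q_{k_J}|\chi(vk)|^{2l_2}
&\le e^{-cn}+Cn^{-J/2}\Big(\sum_{k\in\mathbb Z}e^{-cnv^2k^2}\Big)^J\\
&\le e^{-cn}+C(n^{-1/2}+|u|^{-1})^J.
\end{align*}
In the present range $n^{-1/2}\le|u|^{-1/6}$. Since $J=36$, we obtain \eqref{cf}.

\emph{Step 3: the range $|u|>n^3$ in Case I.} We use a theorem of H\"ormander
(1973); see Stein (1993, Chapter IX, Section 1). Let $\Theta$ be real and smooth
near the support of $\omega_0\in C_c^\infty(\mathbb R^J\times\mathbb R^J)$, with
$\det(\partial^2\Theta/\partial x_i\partial y_j)\ne0$ there. Then
\[
\Big|\iint e^{\ii v\Theta(x,y)}\omega_0(x,y)f_1(x)f_2(y)\,dx\,dy\Big|
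\le C|v|^{-J/2}\|f_1\|_2\|f_2\|_2 .
\]
Take $\Theta(x,y)=\sum_{i,j\le J}\rho(x_i-y_j)$, whose mixed Hessian is
$-\mathsf M_2$. Take $\omega_0=1$ on a product of small disjoint intervals around
the points found for $\mathsf M_2$. Inside these intervals, choose sets $E_i$ and
$E_j'$ of positive $Q$-mass on which the density of $Q$ is bounded.

With probability at least $1-Ce^{-cn}$, each $E_i$ contains one of the $\xi$'s and
each $E_j'$ contains one of the $\zeta$'s. Condition on which variables fall in
which sets, and on the values of all variables except the first one in each set.
The remaining $2J$ variables are independent and have bounded densities. As a
function of them, $uT$ has the form $A_1(x)+B_1(y)+v\Theta(x,y)$. Absorb
$e^{\ii A_1}$, $e^{\ii B_1}$ and the densities into $f_1$ and $f_2$. We get
$|f(u)|\le C|v|^{-J/2}+Ce^{-cn}$. Since $|v|\ge|u|^{2/3}$, \eqref{cf} follows.

\emph{Step 4: the range $|u|>n^3$ in Case II.} Here $g$ is piecewise linear, and
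its slope jumps by $\pm2c_2$ at each of the $2l_2$ points $\zeta_j,\zeta_j'$. Of
two adjacent pieces, at least one has slope at least $c_2$ in absolute value. Let
$U$ be the union of the pieces with this property. The $Q$-masses of the pieces
are uniform spacings, so they have the law of $e_i/\sum_je_j$, where
$e_1,\ldots,e_{2l_2+1}$ are independent standard exponentials. With probability at
least $1-Ce^{-cn}$,
\[
\sum_{j\le l_2}\min(e_{2j-1},e_{2j})\ge3l_2/8\quad\text{and}\quad\sum_je_j\le3l_2,
\]
and then $Q(U)\ge1/8$. Approximate the density of $Q$ within $1/32$ in $L^1$ by a
fixed step function, and integrate piece by piece. This gives
$|\int_Ue^{\ii vg}dQ|\le1/32+Cn/|v|$. As $|v|\ge n^2$, we get $|\psi|\le15/16$ on
this event. By \eqref{sym}, $|f(u)|\le Ce^{-cn}$. This completes the proof of
\eqref{cf}.

\emph{Step 5: inversion.} Let $U_0$ be independent of $T$, with density
proportional to $\{\sin(x/4)/x\}^4$. It has a finite mean, and its characteristic
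function vanishes outside $[-1,1]$. Put $h=e^{-c_0n/2}$, and let $p$ be the
density of $T+hU_0$. By Fourier inversion and \eqref{cf},
\[
\|p\|_\infty+\|p'\|_\infty\le\int_{|u|\le1/h}(1+|u|)|f(u)|\,du\le C.
\]
The distribution functions of $T$ and $T+hU_0$ differ by at most
$P[|U_0|>h^{-1/2}]+\|p\|_\infty h^{1/2}\le Ch^{1/2}$.
\end{proof}

\subsection{The Noise Statistics and Proof of Theorem \ref{thm2}}

In this subsection B1--B3 hold, and $k$ ranges over the noise indices. We
condition on everything except the independent component of the noise. Splitting
arguments of this kind are standard; see, e.g., Bally and Caramellino (2019).

Fix $\theta\in(0,\kappa)$; for iid noise take $\theta=1$. Put $l_j=[\theta n_j]$,
and generate the observations as in B3. By Hoeffding's inequality, outside an
event of probability at most $2te^{-cn}$, every noise variable has at least $l_j$
entries with $\eta=1$ in class $j$, for $j=1,2$. We condition on this event from
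now on, which changes probabilities by $O(e^{-cn})$. Call the first $l_j$ such
entries \emph{free}. Let $\cG$ be generated by all the indicators and all the
noise entries that are not free.

Given $\cG$, the free entries are iid with law $Q$. So the $T_k$ are conditionally
independent, and each has the form required in Lemma \ref{smooth}. Let $p_k$ be
the density given by that lemma.

Write $Z_k=\mu_k+V_k$, where $\mu_k$ is $\cG$-measurable and $V_k$ is the centered
contribution of the free entries. The $V_k$ are iid and independent of $\cG$. By
the central limit theorem in Hilbert space, $V_k$ converges in law to
$V\sim N(0,\theta\Sigma_Q)$. Let $\cH_0$ be the closed span of the differences
$\phi(x)-\phi(y)$ with $x,y$ in the support of $Q$. Then $Z_k$, $V_k$ and $\mu_k$
lie in $\cH_0$. Since $\phi$ is continuous, $\Sigma_Q$ is injective on $\cH_0$,
and so the support of $V$ is $\cH_0$.

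Put $\tau_k=E\rho(X_{1k}-X_{2k})$. Since $F_k\ge\kappa Q$, we have
$c\le\tau_k\le C$. The variance bound for U-statistics gives
$E|D_k-\tau_k|\le Cn^{-1/2}$. For a compact set $\mathcal K\subset\cH_0$, call $k$
\emph{regular} if
\[
\mu_k\in\mathcal K\quad\text{and}\quad E[|D_k-\tau_k|\mid\cG]\le n^{-1/4}.
\]
Let $\mathcal B\in\cG$ be the event that at least $t/2$ indices are regular. The
$\mu_k$ are tight by Lemma \ref{conc}(c). Hence, by Markov's inequality, for each
$\delta>0$ we can choose $\mathcal K$ so that $P[\mathcal B]\ge1-\delta$ for large
$n$. For iid noise $\mu_k=0$, and all indices are regular with
$\mathcal K=\{0\}$.

\begin{lemma}\label{positive}
For each $\mathcal K$ and $A<\infty$ there is a $c>0$ such that, for large $n$,
$p_k\ge c$ on $[0,A]$ for all regular $k$.
\end{lemma}

\begin{proof}
Suppose not. Then there are a subsequence of $n$, realizations of $\cG$, regular
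indices $k$ and points $x_n\in[0,A]$ with $p_k(x_n)\to0$. By compactness and the
Arzel\`a--Ascoli theorem, we may assume that $\mu_k\to\mu\in\cH_0$,
$\tau_k\to\tau>0$, $x_n\to x$, and $p_k\to p$ locally uniformly. The conditional
law of $T_k$ converges to the law of $\|\mu+V\|^2-\tau$. By Lemma \ref{smooth},
$p$ is a continuous density of this law, and $p(x)=0$.

Let $e$ be a leading unit eigenvector of $\Sigma_Q$. Write
$\|\mu+V\|^2=\langle e,\mu+V\rangle^2+V'$, where the two terms are independent and
non-negative. The first has a density that is bounded below on compact subsets of
$(0,\infty)$. Also $P[V'\le\tau/2]>0$, because $-\mu$ is in the support of $V$.
Hence $\int_x^{x+h}p\ge ch$ for all $0<h<1$, which contradicts $p(x)=0$.
\end{proof}

Fix $\epsilon\in(0,1/4)$ and put $x^*=2(1-\epsilon)\theta\lambda(Q)\log t$. A
\emph{cell} is an interval $((1+\epsilon)^i,(1+\epsilon)^{i+1}]$ with
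$i\in\mathbb Z$. Let $\mathcal A(y)$ be the event that every cell contained in
$[y,x^*]$ contains some $T_k$.

\begin{lemma}\label{cells}
On $\mathcal B$, for large $n$ and all $y\ge1/t$,
\[
P\big[\mathcal A(y)^c,\ \max_kD_k\le4K\mid\cG\big]
\le\sum_{i\ge0}\exp\{-cty(1+\epsilon)^i\}+\exp(-t^c).
\]
\end{lemma}

\begin{proof}
We first show that, for each fixed $x_0>0$ and large $n$,
\begin{equation}\label{middle}
P\big[(1+\epsilon/3)x<\|V_k\|^2\le(1+2\epsilon/3)x\big]\ge t^{-1+\epsilon/2}
\quad\text{for }x_0\le x\le\frac{x^*}{1+\epsilon}.
\end{equation}
It is enough to check this along sequences $x=x_n$ that converge in
$[x_0,\infty]$. If the limit is finite, the probability stays away from zero,
because $V$ has support $\cH_0\neq\{0\}$. If the limit is infinite, we use
\[
\log P[\|V_k\|^2>x]\sim-x/\{2\theta\lambda(Q)\}\qquad(x\to\infty,\ x=o(n)).
\]
The upper bound here is proved as in Lemma \ref{conc}(c). For the lower bound, let
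$e$ be a leading unit eigenvector of $\Sigma_Q$. Then
$\log Ee^{h\langle e,V_k\rangle}\sim h^2\theta\lambda(Q)/2$ for $h=o(\sqrt n)$,
and the G\"artner--Ellis theorem applies. So the probability in \eqref{middle} is
$\exp[-(1+o(1))(1+\epsilon/3)x/\{2\theta\lambda(Q)\}]$, which is at least
$t^{-1+\epsilon/2}$.

Now consider a cell $(x,(1+\epsilon)x]$ in $[y,x^*]$. Choose a constant $A$ so
large that, whenever $x>A$, $\mu_k\in\mathcal K$ and $D_k\le4K$, the event in
\eqref{middle} forces $T_k$ into the cell. This is possible by \eqref{TZD}. There
are $O(\log t)$ cells with $x>A$. For each of them, the probability that no
regular $k$ satisfies the event in \eqref{middle} is at most
$\exp(-t^{\epsilon/2}/2)$.

If $x\le A$, Lemmas \ref{smooth} and \ref{positive} show that a regular $T_k$
falls in the cell with conditional probability at least $cx-Ce^{-cn}\ge cx/2$.
Here we used $x\ge1/t$. So the cell is empty with conditional probability at most
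$e^{-ctx}$. Summing over the cells proves the lemma.
\end{proof}

By Lemma \ref{conc}(a),(c) and a union bound, the event
\[
\mathcal C=\big\{\max_kD_k\le4K,\ \max_k\|Z_k\|^2\le2(1+\epsilon)\up\log t\big\}
\]
has probability $1-O(t^{-c})$. Let $T^+_1\le T^+_2\le\cdots$ be the positive values
among the $T_k$. A ratio $N_{(k+1)}/N_{(k)}$ with $N_{(k)}\le0$ is at most one.
Hence $L_n=\max_jT^+_{j+1}/T^+_j$ whenever there are at least two positive values.

For bounded $y$, on $\mathcal A(y)\cap\mathcal C$ we have
\begin{equation}\label{range}
(1+\epsilon)^{-2}x^*\le M\le2(1+\epsilon)\up\log t,
\end{equation}
and
\begin{equation}\label{omega}
\frac{T^+_{j+1}}{T^+_j}\le\omega:=
\frac{(1+\epsilon)^3\,\up}{(1-\epsilon)\theta\lambda(Q)}
\quad\text{whenever }T^+_j\ge y.
\end{equation}
Indeed, if $(1+\epsilon)^2T_j^+\le x^*$, there is an occupied cell inside
$(T^+_j,(1+\epsilon)^2T^+_j]$. Otherwise the ratio is at most
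$(1+\epsilon)^2M/x^*$. Note that $\omega\to\up/\lo$ as $\epsilon\downarrow0$ and
$\theta\uparrow\kappa$.

\begin{proof}[Proof of Theorem \ref{thm2}]
(a) Fix $\epsilon$, $\theta$ and $\delta$, and choose $\mathcal K$ as above. On
$\mathcal B$, the sum $\Lambda=\sum_kp_k(0)$ lies in $[ct,Ct]$. For fixed
$0\le z_1<z_2$, Lemma \ref{smooth} gives
\[
\sum_kP[z_1<\Lambda T_k\le z_2\mid\cG]=z_2-z_1+O(1/t)+O(te^{-cn}),
\]
and each term is $O(1/t)$. These bounds are uniform on $\mathcal B$. By
conditional independence, the positive points $\Lambda T_k$ converge to a Poisson
process of unit rate. That is, for each fixed $j_0$,
\[
(\Lambda T_1^+,\ldots,\Lambda T^+_{j_0})\Rightarrow(\Gamma_1,\ldots,\Gamma_{j_0}),
\]
where the $\Gamma_j$ are partial sums of independent standard exponentials. The
ratios $\Gamma_{j+1}/\Gamma_j$ are independent, with
$P[\Gamma_{j+1}/\Gamma_j>x]=x^{-j}$. Therefore
\[
\limsup P[L_n\le x]\le\prod_{j<j_0}(1-x^{-j})+\delta.
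\]
Letting $j_0\to\infty$ and $\delta\to0$ gives the upper bound.

For the lower bound, take $y=B/t$ with $B$ so large that the sum in Lemma
\ref{cells} is less than $\delta$. Next take $j_0$ with
$P[\Gamma_{j_0}\le CB]<\delta$, where $\Lambda\le Ct$. With probability at least
$1-3\delta-o(1)$, the events $\mathcal B$, $\mathcal A(y)$, $\mathcal C$ and
$\{T^+_{j_0}\ge y\}$ all occur. Then \eqref{omega} gives
\[
L_n\le\max\Big\{\omega,\ \max_{j<j_0}T^+_{j+1}/T^+_j\Big\}.
\]
So $\liminf P[L_n\le x]\ge\Psi(x)-3\delta$ for $x>\omega$. Let $\delta\to0$, and
then $\epsilon\downarrow0$ and $\theta\uparrow\kappa$. Since $\Psi(x)\to1$ as
$x\to\infty$, we get $L_n=O_P(1)$. In the same way, \eqref{range} gives
\begin{equation}\label{max}
\lo-o_P(1)\le M/(2\log d)\le\up+o_P(1),
\end{equation}
and in particular $P[M>0]\to1$.

(b) The $T_k$ are now iid, with distribution function $H$, say, and $p_k=p$. Put
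$y=t^{-1/2}$. By Lemmas \ref{smooth} and \ref{cells}, outside an event of
probability $O(t^{-c})=o(1/x_n)$, the events $\mathcal A(y)$ and $\mathcal C$
occur and no $T_k$ lies in $(0,t^{-2}]$. On this event $T_2^+\le8y$. Moreover, for
each $j$, either $T^+_{j+1}/T^+_j\le\omega<x_n$ or $T^+_{j+1}\le8y$.

By Lemmas \ref{smooth} and \ref{positive}, uniformly in $z\in[t^{-2},8y]$, both
$H(z)-H(0)$ and $H(z-)-H(0)$ equal $(1+o(1))p(0)z$. Write $T_k=H^{-1}(U_k)$ with
$U_k$ iid uniform, and put $U_k'=U_k-H(0)$ modulo one. The $U'_k$ are iid uniform,
and $T_j^+$ corresponds to the order statistic $U'_{(j)}$. Since
$H(T_k-)\le U_k\le H(T_k)$, on the event above we have, uniformly in $j$,
\[
T^+_{j+1}/T^+_j=(1+o(1))\,U'_{(j+1)}/U'_{(j)}\quad\text{whenever }T^+_{j+1}\le8y.
\]
Finally, $P[U'_{(j+1)}/U'_{(j)}>x]=x^{-j}$ for $x>1$. The term $j=1$ gives
$P[L_n>x_n]\ge(1-o(1))/x_n$. The sum over $j$ gives the matching upper bound.
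\end{proof}

\subsection{Proofs of Theorems \ref{thm3}--\ref{thm5}}

\begin{proof}[Proof of Theorem \ref{thm3}]
(a) Suppose first that $a_n\to\infty$. By Lemma \ref{conc}(b) and a union bound,
$\max_{k\in S}|\hE_k/\En_k-1|\to0$ in probability. Hence $\hR_*/R_*\to1$ in
probability, and by \eqref{max},
\[
(1-o_P(1))\,a_n/\up\le T_*/M\le(1+o_P(1))\,a_n/\lo.
\]
Since $L_n=O_P(1)$, the first implication in \eqref{key} gives ESP when
$\liminf a_n/R_*>\up$. The second implication shows that $P[\hS=S]\to0$ along any
subsequence on which $a_n/R_*$ has a limit smaller than $\lo$.

Now suppose that $a_n\le A$ along a subsequence. Apply Lemma \ref{conc}(a) to the
weakest signal. With probability tending to one,
\begin{equation}\label{weak}
T_*\le\big(\sqrt{m\En_*}+O_P(1)\big)^2\le(2A+1)\log d,
\end{equation}
and $M\ge\lo\log d$ by \eqref{max}. Then \eqref{key} shows that $\hS=S$ forces
$L_n\le x:=2+(2A+1)/\lo$. By Theorem \ref{thm2}(a),
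$\limsup P[\hS=S]\le\Psi(x)<1$ along this subsequence. So ESP fails.

(b) By passing to subsequences, we may assume that $r_n\to r\in(1,\infty]$. Fix a
small $\epsilon'>0$. We use Lemma \ref{conc}(b) with $s=d^{o(1)}$, and
\eqref{range} with $y=1$, $\theta=1$ and small $\epsilon$. Outside an event of
probability $O(d^{-c})$, they give $M>0$ and
\[
\hR_*<(1-\epsilon')r_n<T_*/M<(1+\epsilon')r_n.
\]
By \eqref{key},
\[
P[L_n>(1+\epsilon')r_n]-O(d^{-c})\le P[\hS\ne S]
\le P[L_n>(1-\epsilon')r_n]+O(d^{-c}).
\]
The remainder is negligible, because $1-\Psi(r_n)\ge1/r_n=d^{-o(1)}$. If
$r<\infty$, apply Theorem \ref{thm2}(a) and the continuity of $\Psi$. If
$r=\infty$, apply Theorem \ref{thm2}(b) and $1-\Psi(x)\sim1/x$. In both cases, let
$\epsilon'\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm4}]
(a) On the scale of the $T_k$, the floor is $f=b\log d$. Put
\[
z=\min\{\sqrt{fm\En_*}/2,\ m\En_*/(4R_*)\}.
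\]
The condition $a_n\ge2bR_*$ gives $f\le z$. By Lemma \ref{conc}, outside an event
of probability at most $Cde^{-cz}$, we have $M\le z$ and all signals have relative
error at most $1/3$. Then the signals lie above the floor and above the noise. The
ratios among the signals are at most $2R_*$, and those among the floored noise
values are at most $z/f$. The ratio at position $t$ is at least $2m\En_*/(3z)$,
which exceeds both. So $\hS^{\,b}=S$. It remains to note that
$z=\min\{\sqrt{ba_n/2},a_n/(2R_*)\}\log d$.

(b) We first show that, for both rules, the largest noise value is
$(1+o_P(1))2\lambda\log d$ and all noise ratios in the search range are at most
$1+o_P(1)$.

For $\hS^{\,b}$, the first claim follows from \eqref{max} and $b\le2\lambda$. On
$\mathcal A(1)$, some noise statistic lies in $[1,f]$. So each floored noise ratio
is either one or at most a ratio $T^+_{j+1}/T^+_j$ with $T^+_j\ge1$. The second
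claim now follows from \eqref{omega}, since $\omega\to1$ as $\epsilon\downarrow0$.

For $\hS^V$, choose $x_0>0$ with $P[\|V\|^2\le x_0]<1/4$. By the law of large
numbers, the $[d/2]$-th smallest noise value of $\|Z_k\|^2$ exceeds $x_0$ with
probability tending to one. Here $Z_k=V_k$, so \eqref{middle} shows that all cells
in $[x_0,x^*]$ are occupied with probability tending to one. The arguments for
\eqref{range} and \eqref{omega} then give both claims.

The implications \eqref{key} hold for both rules, with $L_n$ replaced by the
largest noise ratio in the search range. Pass to a subsequence with
$r_n\to r\in[0,\infty]$. If $r<1$, the first inequality in \eqref{weak} shows that
the weakest signal does not exceed the largest noise value, with probability
tending to one. So both rules fail. If $r\ge1$, Lemma \ref{conc}(b) and
$s=d^{o(1)}$ show that the signal values are $(1+o_P(1))m\En_k$ uniformly, with or
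without the floor. The two sides compared in \eqref{key} are then
$(1+o_P(1))r_n$ and $(1+o_P(1))R_*$, and the result follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm5}]
Let $\xi\sim Q$. By truncation, there is a bounded function $h$ with $Eh(\xi)=0$,
$Eh(\xi)^2=1$ and $\lambda_h:=\|E[h(\xi)\phi(\xi)]\|^2>r\lambda(Q)$. Put
$r'=r\lambda(Q)/\lambda_h<1$ and $\delta^2=2r'\log d/m$, so that $\delta\to0$.
Define
\[
dF'=(1+\delta n_2h/n)\,dQ,\qquad dG'=(1-\delta n_1h/n)\,dQ.
\]
Their energy distance is $\delta^2\lambda_h=2r\lambda(Q)\log d/m$.

Let $P_0$ be the model with independent coordinates and all marginals $Q$, and let
$\ell_k=\log(dP_k/dP_0)$. Under $P_k$, Taylor's formula shows that $\ell_k$ has
mean $(1+o(1))m\delta^2/2=(1+o(1))r'\log d$ and variance $O(\log d)$. Fix
$r''\in(r',1)$. By Chebyshev's inequality, uniformly in $k$,
\[
P_k[\widetilde S_n=\{k\}]\le P_k[\ell_k>r''\log d]+d^{r''}P_0[\widetilde S_n=\{k\}]
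=o(1)+d^{r''}P_0[\widetilde S_n=\{k\}].
\]
The events $\{\widetilde S_n=\{k\}\}$ are disjoint. So the average over $k$ of the
right side is at most $o(1)+d^{r''-1}$, which tends to zero.
\end{proof}

\end{document}
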